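# Confidence Interval for the Best-in-Class Risk beyond Finite VC Dimension: A Characterization by VCL Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the *best-in-class risk* $\theta_0=\inf_{h\in\mathcal H}R(h)$ from $T$ observations. This quantity can be estimated at rate $T^{-1/2}$ when $\mathcal H$ has finite VC dimension, and at no rate when $\mathcal H$ contains all classifiers. We settle the classes in between. If $\mathcal H$ has no infinite *Vapnik–Chervonenkis–Littlestone* (VCL) tree, then $\theta_0$ can be estimated at rate $T^{-1/2}$ under every distribution, and there is an asymptotically exact normal confidence interval whenever the variance is nondegenerate. If $\mathcal H$ has such a tree, every estimator is arbitrarily slow. The positive result needs no margin, uniqueness, or Donsker condition. It covers finitely many labels, bounded losses, and adaptively logged bandit feedback. In classification, the asymptotic variance is $\theta_0(1-\theta_0)$, as if an optimal classifier were known.

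## 1 Introduction

The best-in-class risk is the smallest risk that a class of prediction rules can achieve. It measures the quality of a model in classification, the distance to a property in tolerant testing (Parnas et al., 2006), and the optimal value in policy learning. For a VC class, the minimum empirical risk estimates it at rate $T^{-1/2}$. For the class of all classifiers, it is the Bayes error, and every estimator converges arbitrarily slowly under some distribution (Antos et al., 1999). To our knowledge, the boundary between these cases has not been determined. Which classes admit a rate of estimation under *every* distribution, and which admit a normal confidence interval? As in the central limit theorem (CLT), the distribution is held fixed while $T$ grows.

Earlier work takes three routes. The first analyzes the minimum empirical risk over a Donsker class. Its limit is the minimum of a Gaussian process over the optimal rules, which is generally not normal (Shapiro, 1991). The second evaluates learned rules on later observations and standardizes the resulting martingale (Luedtke and van der Laan, 2016). This gives a normal limit if the learned rules have risk $\theta_0+o(T^{-1/2})$, which is known under margin conditions and for Donsker classes (Luedtke and Chambaz, 2020). However, margin conditions restrict the distribution, and a class of sets that is Donsker under every distribution has finite VC dimension (Durst and Dudley, 1981).

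The third route is universal learning (Bousquet et al., 2021). Hanneke and Moran (2026) proved that a binary class with no infinite VCL tree can be learned with excess risk $o(T^{-1/2})$. This guarantee is one-sided, and their learner calls a Bayes-consistent subroutine. When the class is misspecified, a learner that approaches the Bayes error has negative excess risk, so its test error does not estimate $\theta_0$.

Estimation therefore calls for a learner that competes with $\mathcal H$ and also stays close to it. We construct one by attaching to each finite labeled sample a *core*, which is a class of finite dimension inside the pointwise closure of $\mathcal H$. No core has risk below $\theta_0$, and unlabeled data suffice to list cores among which one attains $\theta_0$.

**Contributions and Organization of this Paper:** We make three contributions. First, we prove that the best-in-class risk is either $\sqrt T$-estimable with a normal limit or not estimable at any rate, and that VCL trees decide which (Sections 4 and 5). Second, we strengthen the $o(T^{-1/2})$ upper bound of Hanneke and Moran (2026). Our learner stays within $o(T^{-1/2})$ of the class, and it handles multiple labels and adaptive bandit feedback (Section 4.3). Third, we show that the minimum empirical risk and finite-sample valid intervals have a different boundary, namely finite dimension (Section 3). Section 6 gives classes between the two boundaries.

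**Additional Related Work:** Hirano and Porter (2012) showed that nondifferentiable functionals, such as a minimum with ties, have no regular estimator. This is one reason to seek guarantees that are pointwise in the distribution. Whitehouse et al. (2025) treat optimal values by smoothing, under distributional conditions. Blais et al. (2021) prove worst-case lower bounds for testing VC classes, and Wu and Yang (2026) give nonasymptotic bounds on the minimal risk. Hadad et al. (2021), Kato (2020), and Bibaut et al. (2021) use predictable weights to evaluate a fixed policy from adaptive data. Our variance estimator follows Kato (2020) in evaluating earlier logging policies on covariates from the end of the log. Ordinal ranks were brought to universal learning by Bousquet et al. (2021), who use them to find forbidden label patterns. Our ranks come from a Cantor–Bendixson derivative, which produces classes of total functions inside the closure of $\mathcal H$.

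## 2 Problem Setting

### 2.1 Data Generating Process

Let $\mathcal X$ be a Polish space and $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. In round $t$, a covariate $X_t\in\mathcal X$ and a loss vector $L_t\in[0,1]^K$ are drawn from a distribution $P$, independently of the history $\Omega_{t-1}$ of all earlier variables. Let $\mu$ be the law of $X_t$. We observe $X_t$, indicators $O_t(a)\in\{0,1\}$, and the losses $L_t(a)$ with $O_t(a)=1$, where
$$
\mathbb P\big(O_t(a)=1\mid\Omega_{t-1},X_t,L_t\big)=\pi_t(a\mid X_t).
$$
The *logging policy* $\pi_t$ may depend on $\Omega_{t-1}$ in any way and need not converge.

**Assumption 1.** The functions $\pi_t$ are known, and $\pi_t\ge1/B$ for a known constant $B$.

In *classification*, $L_t(a)=\mathbb 1[Y_t\ne a]$ for a label $Y_t$, and $\pi_t\equiv1$. Under *bandit feedback*, exactly one $O_t(a)$ equals one. In all cases we use the loss estimates
$$
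\hat L_t(a)=\frac{O_t(a)L_t(a)}{\pi_t(a\mid X_t)}\in[0,B].
$$

### 2.2 Best-in-Class Risk

A *rule* is a map $f:\mathcal X\to\mathcal A$. A measurable rule has risk $R(f)=\mathbb E[L_t(f(X_t))]$. For a nonempty class $\mathcal H$ of Borel rules, the target is $\theta_0=\inf_{h\in\mathcal H}R(h)$.

A *sample* is a finite list of pairs $(x,a)$. A class *realizes* a sample if one of its members agrees with every pair.

**Assumption 2.** The set of samples realized by $\mathcal H$ is analytic.

This measurability condition holds whenever $\mathcal H$ has a jointly Borel parametrization by a Polish space, which is the standing assumption of Bousquet et al. (2021). It also holds for the class of all Borel rules. Assumptions 1 and 2 are in force throughout. The next one is needed only for the normal limit.

**Assumption 3.** There are $v,\delta_0>0$ such that $\operatorname{Var}L_t(h(X_t))\ge v$ for every $h\in\mathcal H$ with $R(h)\le\theta_0+\delta_0$.

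The constants need not be known. In classification, Assumption 3 says that $0<\theta_0<1$.

**Notations:** The symbol $c$ denotes constants that depend only on $K$ and $B$. We write $\overline{\mathcal H}$ for the closure of $\mathcal H$ in the compact product space $\mathcal A^{\mathcal X}$. It realizes the same samples as $\mathcal H$. For a class $\mathcal F$ and a sample $S$, the class $\mathcal F_S$ consists of the members that agree with $S$. Measures are completed, and our procedures are universally measurable.

### 2.3 Dimension and Trees

Let $\dim\mathcal F$ be the VC dimension of the graphs $\{(x,f(x)):x\in\mathcal X\}$, $f\in\mathcal F$. For $K=2$, this is the usual VC dimension. By Sauer's lemma, $\mathcal F$ induces at most $(Km+1)^{\dim\mathcal F}$ labelings of $m$ points. In particular, a finite union of classes of finite dimension has finite dimension.

A *triple* is $(x,a^0,a^1)$ with $a^0\ne a^1$. Bits $u\in\{0,1\}^k$ turn a list of $k$ triples into the sample $(x_i,a_i^{u_i})_{i\le k}$. A class *shatters* the list if it realizes all $2^k$ such samples. A class has infinite dimension if and only if it shatters arbitrarily long lists (Natarajan, 1989; Ben-David et al., 1995).

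**Definition 1.** A *tree* assigns a list of $k$ triples to each node $(u_1,\dots,u_{k-1})$ at level $k\ge1$, where $u_l\in\{0,1\}^l$. A branch $(u_1,u_2,\dots)$ labels the list at its level-$k$ node by $u_k$. The class $\mathcal H$ *has an infinite VCL tree* if, for some infinite tree, it realizes every finite initial part of every branch.

For $K=2$, this definition is due to Bousquet et al. (2021). For general $K$, it is the Natarajan–Littlestone tree of Kalavasis et al. (2022).

## 3 Estimation under Finite Dimension

We first record what holds in finite dimension. For i.i.d. data, part (a) below is classical, and results of type (b) appear in Luedtke and Chambaz (2020) and Hanneke and Xu (2025). Appendix B proves the adaptive version.

**Proposition 1.** *Let $\mathcal G$ be a countable class of $\mu$-measurable rules with $\dim\mathcal G=d<\infty$. Let $\hat R(g)$ be the average of $\hat L_t(g(X_t))$ over $m$ consecutive rounds, and condition on the history before these rounds.*

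*(a) We have $\mathbb E\sup_{g\in\mathcal G}|\hat R(g)-R(g)|^2\le c(d+1)/m$.*

*(b) If $\hat g\in\mathcal G$ satisfies $\hat R(\hat g)\le\inf_{\mathcal G}\hat R+s$ with $\mathbb Es^2=o(1/m)$, then $\mathbb ER(\hat g)-\inf_{\mathcal G}R=o(m^{-1/2})$. This holds even if the history and the logging policies change with $m$.*

The usual estimator of $\theta_0$ is $\hat\theta^{\rm ERM}_T=\min_{h\in\mathcal H}T^{-1}\sum_{t\le T}\hat L_t(h(X_t))$. It has a rate exactly when the dimension is finite.

**Theorem 1.** *(a) If $\dim\mathcal H=d<\infty$, then $\mathbb E(\hat\theta_T^{\rm ERM}-\theta_0)^2\le c(d+1)^2/T$. Chebyshev's inequality then gives finite-sample valid intervals of length $O(T^{-1/2})$.*

*(b) Let $\dim\mathcal H=\infty$, and let $r_T\to0$ be positive. There are a classification distribution and sample sizes $T_k\to\infty$ such that $\theta_0-\mathbb E\hat\theta^{\rm ERM}_{T_k}\ge r_{T_k}$. Under this distribution, any interval with finite-sample coverage $1-\alpha$ for all classification distributions has length at least $r_{T_k}$ with probability at least $1-2\alpha-o(1)$.*

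The proof is in Appendix F.

## 4 Estimation without an Infinite VCL Tree

### 4.1 Strategy for Estimation under Infinite Dimension

For a measurable rule $f$, define
$$
D(f)=\inf_{h\in\mathcal H}\big\{\mu(f\ne h)+R(h)-\theta_0\big\}\in[0,1].
$$
This is small when $f$ is close to a nearly optimal member of $\mathcal H$. Since $|R(f)-R(h)|\le\mu(f\neq h)$,
$$
|R(f)-\theta_0|\le D(f).\tag{1}
$$
We will learn a rule $\hat h_n$ from the first $n$ rounds so that $\mathbb ED(\hat h_n)=o(n^{-1/2})$. Evaluating such rules on later rounds then gives $\theta_0$, plus a martingale, plus a negligible bias.

### 4.2 Cores of Finite Dimension

For a closed class $\mathcal F$, remove every member that has a neighborhood of finite dimension:
$$
\mathcal F'=\{f\in\mathcal F:\ \dim\mathcal F_S=\infty\text{ for every sample $S$ that agrees with }f\}.
$$
The class $\mathcal F'$ is closed. Put $\mathcal F^0=\overline{\mathcal H}$ and $\mathcal F^{\beta+1}=(\mathcal F^\beta)'$, and take intersections at limit ordinals.

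**Theorem 2.** *Suppose that $\mathcal H$ has no infinite VCL tree.*

*(a) Some countable ordinal $\beta$ has $\mathcal F^\beta=\emptyset$.*

*(b) For each sample $S$ realized by $\mathcal H$, there is a largest ordinal $\beta=\operatorname{rk}(S)$ with $\mathcal F_S^\beta\neq\emptyset$. The core $\mathcal C(S)=\mathcal F_S^{\operatorname{rk}(S)}$ has finite dimension, and the samples it realizes form an analytic set. The maps $S\mapsto\operatorname{rk}(S)$ and $S\mapsto\dim\mathcal C(S)$ are universally measurable.*

*(c) For every $P$, each $f\in\overline{\mathcal H}$ is $\mu$-measurable and satisfies $\inf_{h\in\mathcal H}\mu(f\ne h)=0$. Some $f^*\in\overline{\mathcal H}$ has $R(f^*)=\theta_0$.*

The proof is in Appendix C. Extending a sample cannot raise its rank. Also, with rank $-1$ assigned to samples that $\mathcal H$ does not realize,
$$
\mathcal C(S)\text{ realizes }S'\iff\operatorname{rk}(S\cup S')=\operatorname{rk}(S).\tag{2}
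$$
Along a sequence labeled by $f^*$, the rank is eventually constant. From then on, a single core realizes every finite part of the sequence. By part (c), no core has risk below $\theta_0$.

### 4.3 A Learner that Tracks the Best-in-Class Risk

The labels of $f^*$ are unknown, so we try all labelings of short batches. This device is familiar from reductions of agnostic learning to realizable learning (Hopkins et al., 2022; Hanneke and Moran, 2026). Given $n\ge3$ rounds, let $m=\lfloor n/3\rfloor$. Ties are broken in a fixed order.

1. **Candidates.** An index $j=(i,b,y)$ consists of integers $i,b\ge1$ and labels $y\in\mathcal A^b$. Let $S_j$ be the batch $X_{(i-1)b+1},\dots,X_{ib}$ labeled by $y$. Call $j$ a *candidate* if $\mathcal H$ realizes $S_j$, and call it *available* if $ib\le m$. Put
$$
\mathcal C_j=\mathcal C(S_j),\qquad d_j=\dim\mathcal C_j,\qquad\kappa_j=(d_j+1)^2\,i^2\,(2K)^b.
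$$

2. **Selection.** For each available candidate, choose the labeling $z_j$ of $X_{m+1},\dots,X_{2m}$ that minimizes $m^{-1}\sum_{t=m+1}^{2m}\hat L_t(z_t)$ among the labelings $z$ realized by $\mathcal C_j$. Let $\hat r_j$ be the minimum. Select the candidate $\hat\jmath$ that minimizes $\hat r_j+\kappa_j/\sqrt m$.

3. **Prediction.** Given $x$, list all labelings of $X_{2m+1},\dots,X_{3m-1},x$ that $\mathcal C_j$ realizes jointly with $z_j$. Let $\hat f_j(x)$ be the most frequent label of $x$ in this list. Output $\hat h_n=\hat f_{\hat\jmath}$.

The learner asks only for dimensions of cores and for the samples they realize. It is therefore universally measurable, by (2) and Theorem 2(b). Step 3 avoids selecting an actual member of a core, and its analysis uses the leave-one-out argument of Haussler et al. (1994).

**Theorem 3.** *If $\mathcal H$ has no infinite VCL tree, then $\mathbb ED(\hat h_n)=o(n^{-1/2})$ for every $P$ and every sequence of logging policies.*

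The proof is in Appendix D.

### 4.4 A Standardized Estimator and Its Asymptotic Properties

Let $T\ge16$, $N=\lceil\sqrt T\rceil$, $\mathcal I=\{N+1,\dots,T-N\}$, and $T'=|\mathcal I|$. For $t\in\mathcal I$, let $n(t)$ be the largest power of two below $t$, and put
$$
h_t=\hat h_{n(t)},\qquad Z_t=\hat L_t(h_t(X_t)),\qquad\sigma_t^2=\operatorname{Var}(Z_t\mid\Omega_{t-1}).
$$
Then $\mathbb E[Z_t\mid\Omega_{t-1}]=R(h_t)$ and $\sigma_t^2\le B$. The variances need not converge, because the logging policy can drift and the learner can move between different optimal rules. We therefore weight each term by an estimate of $1/\sigma_t$, as in Luedtke and van der Laan (2016) and Kato (2020).

The last $N$ rounds supply this estimate. Rejection sampling (Li et al., 2011) removes their dependence on the past. For each $s>T-N$, independently draw $a_s$ uniformly from $\mathcal A$ and $U_s$ uniformly from $[0,1]$, and let
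$$
Q_s=O_s(a_s)\,\mathbb 1\big[U_s\le1/(B\pi_s(a_s\mid X_s))\big].
$$
For $k=1,2$, define
$$
M_{k,t}=\frac{KB}N\sum_{s>T-N}Q_s\,\mathbb 1[h_t(X_s)=a_s]\,\frac{L_s(a_s)^k}{\pi_t(a_s\mid X_s)^{k-1}}.
$$
Put $\hat\sigma_t^2=\max\{M_{2,t}-M_{1,t}^2,\,1/T\}$ and $w_t=1/\hat\sigma_t$. The unweighted and standardized estimators are
$$
\tilde\theta_T=\frac1{T'}\sum_{t\in\mathcal I}Z_t,\qquad\hat\theta_T=\frac{\sum_{t\in\mathcal I}w_tZ_t}{\sum_{t\in\mathcal I}w_t}.
$$

**Theorem 4.** *Suppose that $\mathcal H$ has no infinite VCL tree. The following hold for every $P$ and every sequence of logging policies.*

*(a) We have $\mathbb E|\tilde\theta_T-\theta_0|\le(\sqrt B+o(1))/\sqrt T$.*

*(b) Under Assumption 3, $\max_{t\in\mathcal I}|\hat\sigma_t^2-\sigma_t^2|\xrightarrow{\rm p}0$ and*
$$
\Big(\frac1{\sqrt{T'}}\sum_{t\in\mathcal I}w_t\Big)(\hat\theta_T-\theta_0)\xrightarrow{\rm d}\mathcal N(0,1).
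$$

*(c) In classification with $0<\theta_0<1$, we have $\sqrt T(\hat\theta_T-\theta_0)\xrightarrow{\rm d}\mathcal N\big(0,\theta_0(1-\theta_0)\big)$.*

*Proof of (a).* The martingale $\sum_{t\in\mathcal I}(Z_t-R(h_t))$ has second moment at most $BT'$. Since $n(t)\ge t/2$, Theorem 3 and (1) give
$$
\sum_{t\in\mathcal I}\mathbb E|R(h_t)-\theta_0|=o(\sqrt T).\tag{3}
$$
The triangle inequality finishes the proof. ∎

Parts (b) and (c) are proved in Appendix E. The variance in (c) equals that of the test error of $f^*$ on all $T$ observations.

### 4.5 Optimality of the Rate and of the Condition

**Theorem 5.** *Fix any estimator $\bar\theta_T$, possibly randomized.*

*(a) For every $\mathcal H$, there is a classification distribution under which $\sqrt T(\bar\theta_T-\theta_0)$ does not tend to zero in probability.*

*(b) Suppose that $\mathcal H$ has an infinite VCL tree, and let $r_T\to0$ be positive. There is a classification distribution with $0<\theta_0<1$ such that*
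$$
\liminf_{T\to\infty}\mathbb P\big(|\bar\theta_T-\theta_0|\le r_T\big)=0.
$$

Part (a) is the classical parametric bound. For part (b), we place a construction in the style of Antos et al. (1999) on a random branch of the tree, as Bousquet et al. (2021) do for learning. Both proofs are in Appendix F.

## 5 Main Algorithm and Characterization

Let $q_\alpha$ be the $1-\alpha/2$ quantile of $\mathcal N(0,1)$.

> **Algorithm 1: Interval for the best-in-class risk**
>
> 1. At each power of two $n\ge4$, compute $\hat h_n$ from the first $n$ rounds.
> 2. For each $t\in\mathcal I$, evaluate the most recent rule to obtain $Z_t$.
> 3. Compute the weights $w_t$ from the last $N$ rounds.
> 4. Return $\hat\theta_T\pm q_\alpha\sqrt{T'}\big/\sum_{t\in\mathcal I}w_t$.

**Theorem 6 (Characterization).** *The following are equivalent.*

1. *$\mathcal H$ has no infinite VCL tree.*
2. *Some learner has $\mathbb E|R(\hat h_n)-\theta_0|=o(n^{-1/2})$ for all distributions and logging policies.*
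3. *Some estimator has mean absolute error $O(T^{-1/2})$ for all distributions and logging policies.*
4. *For some $r_T\to0$, some estimator has error $O_{\rm p}(r_T)$ under every classification distribution.*
5. *For each $\alpha\in(0,1)$, some interval has coverage tending to $1-\alpha$ and length $O_{\rm p}(T^{-1/2})$ whenever Assumption 3 holds.*

*Proof.* Theorem 3 gives 1 ⇒ 2, the proof of Theorem 4(a) gives 2 ⇒ 3, and 3 ⇒ 4 is immediate. Theorem 4(b) and $\sigma_t^2\le B$ give 1 ⇒ 5 through Algorithm 1. Now suppose that 1 fails. Theorem 5(b) with rate $\sqrt{r_T}$ rules out 4. Applied to the midpoint of the interval with rate $T^{-1/4}$, it rules out 5. ∎

## 6 Examples

The following binary classes, written with labels $\{0,1\}$, have infinite dimension and no infinite VCL tree. For each, the minimum empirical risk is arbitrarily slow, while Algorithm 1 gives an asymptotically exact interval of length $O_{\rm p}(T^{-1/2})$ whenever $0<\theta_0<1$. Related examples appear in Bousquet et al. (2021).

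**Monotone rules of count features.** Let $\mathcal H$ consist of the nondecreasing rules on $\mathbb N^p$, with $p\ge2$. It shatters every finite antichain, so its dimension is infinite. Suppose it had an infinite VCL tree. Follow the branch that labels every point 1, and pick a point $x_k$ at each level. Since $x_k$ can also be labeled 0, no earlier $x_j$ satisfies $x_j\le x_k$. Dickson's lemma excludes such a sequence.

**Bags of unbounded size.** Let $\mathcal X$ consist of the finite subsets of $[0,1)$, and let $h_I(x)=\mathbb 1[x\cap I\ne\emptyset]$ for dyadic intervals $I$. Using $2^k$ disjoint intervals, one can shatter $k$ bags. Once a bag $x$ is labeled 1, the remaining rules form $|x|$ chains and have finite dimension. Hence there is no infinite VCL tree.

In this example, $\overline{\mathcal H}$ contains the uncountably many rules $x\mapsto\mathbb 1[z\in x]$, and every infinite family of them has infinite dimension. No fixed sequence of VC classes covers $\overline{\mathcal H}$, which is why we let the candidates depend on the data.

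## 7 Conclusion

The best-in-class risk admits $\sqrt T$-consistent estimation and asymptotically exact normal intervals precisely when the class has no infinite VCL tree. Otherwise, no rate is possible. The guarantees are pointwise in the distribution, and Theorem 1 shows that finite-sample coverage is incompatible with any rate when the dimension is infinite. The construction is information-theoretic, and we make no claim about the cost of computing the cores.

## Appendix A: Preliminaries

### A.1 Mathematical Tools

**Fact 1** (van der Vaart and Wellner, 1996, Part 2). Let $\mathcal D$ be a countable class of measurable sets of VC dimension $d<\infty$. Let $X_i\sim\mu$ and uniform signs $\varepsilon_i$ be independent. Then $\mathcal D$ is totally bounded in $L_1(\mu)$,
$$
\mathbb E\sup_{A\in\mathcal D}\Big|\sum_{i\le m}\varepsilon_i\mathbb 1_A(X_i)\Big|^2\le c(d+1)m,
$$
and
$$
\lim_{\delta\downarrow0}\limsup_{m\to\infty}\frac1{\sqrt m}\,\mathbb E\sup_{\substack{A,A'\in\mathcal D\\ \mu(A\triangle A')\le\delta}}\Big|\sum_{i\le m}\varepsilon_i(\mathbb 1_A-\mathbb 1_{A'})(X_i)\Big|=0.
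$$

**Fact 2** (Talagrand, 1984, Chapter 9; Fremlin, 2003, §465). A uniformly bounded class of real functions is *$\mu$-stable* if, for every measurable $E$ with $\mu(E)>0$ and all reals $s<s'$, there is $k$ such that
$$
\{(x,x')\in E^k\times E^k:\text{ some member $h$ has }h(x_i)\le s,\ h(x_i')\ge s'\text{ for all }i\}
$$
has outer measure less than $\mu(E)^{2k}$. The pointwise closure of a $\mu$-stable class consists of $\mu$-measurable functions, and the natural map from this closure to $L_1(\mu)$ is continuous.

**Fact 3** (Kechris, 1995). Analytic subsets of a Polish space $\mathcal Y$ are the projections of closed subsets of $\mathcal Y\times\mathbb N^{\mathbb N}$. They are universally measurable. Countable unions, countable intersections, projections, and Borel preimages of analytic sets are analytic.

**Fact 4** (Hall and Heyde, 1980, Chapter 3). Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that the sums of their conditional variances tend to one in probability. Then the row sums converge in distribution to $\mathcal N(0,1)$.

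### A.2 Approximation by a Countable Class

The following double-sampling bound lets us replace a core by a countable subclass.

**Lemma 1.** *Let $\mathcal C$ be a nonempty class of $\mu$-measurable rules of dimension $d<\infty$ whose realized samples form an analytic set. Let $\mathcal C^0\subset\mathcal C$ be countable and dense for the distance $\mu(f\ne g)$. Draw $\mathbf X,\mathbf X'\sim\mu^m$ independently, and let $n_{\mathbf X}(f,g)$ count the coordinates of $\mathbf X$ at which $f\ne g$. Define*
$$
W=\max_{f,g\in\mathcal C}\{n_{\mathbf X'}(f,g)-2n_{\mathbf X}(f,g)\},\qquad\Delta=\max_{f\in\mathcal C}\min_{g\in\mathcal C^0}n_{\mathbf X}(f,g).
$$
*Then $\mathbb EW^2+\mathbb E\Delta^2\le c(d+1)^2\log^2(2m)$.*

*Proof.* Both variables are nonnegative, and they are measurable by Fact 3. Swap each pair $X_i,X_i'$ independently with probability $1/2$. For fixed $f,g$, the contribution of pair $i$ to $n_{\mathbf X'}-2n_{\mathbf X}$ is constantly $0$, constantly $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, summing over pairs of labelings gives $\mathbb Ee^{W/3}\le(2Km+1)^{2d}$. This bounds $\mathbb EW^2$.

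Let $W'$ be $W$ with the two samples exchanged. Given $f\in\mathcal C$ and $\epsilon>0$, choose $g\in\mathcal C^0$ with $\mu(f\ne g)<\epsilon$. Integrating $n_{\mathbf X}(f,g)\le W'+2n_{\mathbf X'}(f,g)$ over $\mathbf X'$ gives $n_{\mathbf X}(f,g)\le\mathbb E[W'\mid\mathbf X]+2m\epsilon$. Hence $\Delta\le\mathbb E[W'\mid\mathbf X]$, and Jensen's inequality applies. ∎

## Appendix B: Proof of Proposition 1

### Step 1: Comparison with Independent Signs

Renumber the rounds as $1,\dots,m$ and fix $a\in\mathcal A$. Let $\ell(x)=\mathbb E[L_t(a)\mid X_t=x]$ and $\eta_t=\hat L_t(a)-\ell(X_t)\in[-B,B]$. For a countable, uniformly bounded class of functions $\varphi$ and $p\in\{1,2\}$, the quantity $\sup_\varphi|\sum_t\eta_t\varphi(X_t)|^p$ is convex in each $\eta_t$.

Replace $\eta_m,\eta_{m-1},\dots,\eta_1$ by $B\varepsilon_m,B\varepsilon_{m-1},\dots,B\varepsilon_1$, in this order. At step $t$, condition on $\Omega_{t-1}$, on $X_t,\dots,X_m$, and on the later signs. The variable $\eta_t$ still has mean zero, because the later covariates are independent of $\Omega_t$. By convexity, the replacement cannot decrease the expectation.

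The remaining terms $\ell(X_t)\varphi(X_t)-\mathbb E[\ell\varphi]$ are i.i.d., and symmetrization and contraction apply to them. Therefore
$$
\mathbb E\sup_\varphi\Big|\sum_t\big(\hat L_t(a)\varphi(X_t)-\mathbb E[\ell\varphi]\big)\Big|^p\le c\,\mathbb E\sup_\varphi\Big|\sum_t\varepsilon_t\varphi(X_t)\Big|^p.
$$
Take $\varphi=\mathbb 1[g=a]$, sum over $a$, and use Fact 1. This proves (a). Taking differences of such indicators shows that
$$
\omega(\delta)=\sup_{f,g\in\mathcal G:\ \mu(f\ne g)\le\delta}\big|(\hat R-R)(f)-(\hat R-R)(g)\big|
$$
satisfies $\lim_{\delta\downarrow0}\limsup_m\sqrt m\,\mathbb E\omega(\delta)=0$, uniformly over histories and logging policies.

### Step 2: Localization

Partition $\mathcal G$ into finitely many cells of diameter at most $\delta$. Let $\theta_{\mathcal G}=\inf_{\mathcal G}R$ and $\Gamma=\sup_{\mathcal G}|\hat R-R|$. There is $\gamma>0$ such that the infimum of $R$ on each cell either equals $\theta_{\mathcal G}$ or is at least $\theta_{\mathcal G}+\gamma$.

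If $\hat g$ lies in a cell of the first kind, comparison within the cell gives $R(\hat g)-\theta_{\mathcal G}\le s+\omega(\delta)$. Otherwise, $\gamma\le R(\hat g)-\theta_{\mathcal G}\le s+2\Gamma$. In both cases,
$$
R(\hat g)-\theta_{\mathcal G}\le s+\omega(\delta)+(s+2\Gamma)^2/\gamma.
$$
Take expectations, multiply by $\sqrt m$, let $m\to\infty$, and then let $\delta\downarrow0$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal F$ be closed. A compact subset of $\mathcal F\setminus\mathcal F'$ is covered by finitely many classes of finite dimension, so it has finite dimension. Consequently,
$$
(\mathcal F')_S\ne\emptyset\iff\dim\mathcal F_S=\infty.\tag{4}
$$

### Step 1: Proof of (a)

Suppose that $\mathcal F^\beta\ne\emptyset$ for every countable $\beta$. We build an infinite VCL tree by a boundedness argument. Bousquet et al. (2021) prove a similar statement for game values.

Call a tree of depth $k$ *$\beta$-shattered* if $\mathcal F^\beta$ realizes all its branches. By (4), a $(\beta+1)$-shattered tree of depth $k-1$ extends to a $\beta$-shattered tree of depth $k$. Indeed, below a branch with sample $S$ we can attach $k$ triples shattered by $\mathcal F^\beta_S$.

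The trees of depth $k$ form a Polish space $\mathcal T_k$. By Assumption 2, the $0$-shattered ones are the projection of a closed set $\mathcal Z_k\subset\mathcal T_k\times\mathbb N^{\mathbb N}$. Define
$$
\mathcal W_k=\{(\tau,\zeta_1,\dots,\zeta_k):\ \tau\in\mathcal T_k,\ (\tau|_l,\zeta_l)\in\mathcal Z_l\text{ for all }l\le k\}.
$$
Under the maximum of fixed complete metrics on the coordinates, $\mathcal W_k$ is complete and separable. Restriction from $\mathcal W_k$ to $\mathcal W_{k-1}$ is 1-Lipschitz.

Call a subset of $\mathcal W_k$ *large* if, for every countable $\beta$, it contains an element whose tree is $\beta$-shattered. The one-point space $\mathcal W_0$ is large. By the extension property, the preimage in $\mathcal W_k$ of a large subset of $\mathcal W_{k-1}$ is large. If a countable union is large, then so is one of its members, because a countable supremum of countable ordinals is countable.

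We can thus choose large sets $\mathcal U_k\subset\mathcal W_k$ of diameter at most $1/k$, each contained in the preimage of the preceding one. Pick one element from each. For every $l$, their restrictions to $\mathcal W_l$ form a Cauchy sequence. The limits are compatible under restriction and define an infinite tree whose finite truncations are all $0$-shattered. This contradicts the hypothesis.

### Step 2: Proof of (b)

Let $\mathcal V\subset\overline{\mathcal H}$ be nonempty and closed. By compactness, the ordinals $\beta$ with $\mathcal V\cap\mathcal F^\beta\neq\emptyset$ are closed under limits. By (a), there is a largest one, denoted $\beta(\mathcal V)$. The compact set $\mathcal V\cap\mathcal F^{\beta(\mathcal V)}$ is disjoint from the next derivative, so it has finite dimension. Taking $\mathcal V=\overline{\mathcal H}_S$ gives the rank and the core.

Let $\Sigma_\beta$ be the set of samples realized by $\mathcal F^\beta$. The set $\Sigma_0$ is analytic. By (4), $S\in\Sigma_{\beta+1}$ exactly when, for every $k$, there are $k$ triples all of whose labelings extend $S$ to a member of $\Sigma_\beta$. At limit ordinals, $\Sigma_\beta$ is the intersection of the earlier sets, by compactness. Fact 3 and induction show that $\Sigma_\beta$ is analytic for every countable $\beta$.

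The rank has countably many level sets $\Sigma_\beta\setminus\Sigma_{\beta+1}$, and each set $\{S:\dim\mathcal F_S^\beta\ge k\}$ is analytic. This proves the measurability claims.

### Step 3: Proof of (c)

We show that $\mathcal H$ is $\mu$-stable, viewing labels as real numbers. Otherwise, for some $E$ and $s<s'$, the sets in Fact 2 have full outer measure in $E^{2k}$ for all $k$. They are measurable by Assumption 2, so they have full measure. Hence almost every i.i.d. sequence $x_1,x_2,\dots$ from $\mu(\cdot\mid E)$ has the following property: every finite pattern of constraints $h(x_i)\le s$ or $h(x_i)\ge s'$ is met by some $h\in\mathcal H$. Fix such a sequence.

Let $\mathcal V$ consist of the members of $\overline{\mathcal H}$ that meet a given pattern on $x_1,\dots,x_l$. The class $\mathcal V\cap\mathcal F^{\beta(\mathcal V)}$ has finite dimension. By Sauer's lemma, it misses some pattern on $x_{l+1},\dots,x_{l+r}$ when $r$ is large. Appending this pattern gives a nonempty closed set with a strictly smaller ordinal. Repeating the step gives an infinite decreasing sequence of ordinals, which is impossible.

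Fact 2 now shows that every $f\in\overline{\mathcal H}$ is measurable and lies in the $L_1(\mu)$-closure of $\mathcal H$. It also shows that $R$ is continuous on the compact set $\overline{\mathcal H}$. Its minimum is therefore attained and equals $\theta_0$. ∎

## Appendix D: Proof of Theorem 3

Write $\theta_j=\inf_{\mathcal C_j}R$. By Theorem 2(c), $\theta_j\ge\theta_0$ for every candidate.

### Step 1: An Optimal Candidate

Call a realized sample $S$ *good* if, with positive probability, appending an infinite i.i.d. sequence of pairs $(X,f^*(X))$ never lowers its rank. This property is measurable by Theorem 2(b) and Fubini's theorem.

Let $S$ be good, and take $\mathcal C^0\subset\mathcal C(S)$ as in Lemma 1. On the event just described, (2) shows that $\mathcal C(S)$ realizes the first $m$ appended pairs for every $m$. Let $\mu_m$ be the empirical measure of their covariates. On this event,
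$$
\inf_{g\in\mathcal C^0}\mu(g\ne f^*)\le\frac\Delta m+\sup_{g\in\mathcal C^0}\big|(\mu_m-\mu)(g\ne f^*)\big|.
$$
The sets $\{g\ne f^*\}$ have VC dimension at most $\dim\mathcal C(S)$. The right side thus tends to zero in mean, by Lemma 1, symmetrization, and Fact 1. The left side is a constant, so it is zero. Hence $\inf_{\mathcal C(S)}R=\theta_0$.

Along any sequence labeled by $f^*$, the ranks are nonincreasing ordinals and are eventually constant. There are therefore integers $b_*,d_*$ such that, with positive probability, a batch of length $b_*$ labeled by $f^*$ is good and has a core of dimension at most $d_*$.

Let $I$ be the index of the first such batch in $X_1,X_2,\dots$, and let $J$ be the corresponding candidate. Then $I$ is geometric, and
$$
\theta_J=\theta_0,\qquad\mathbb E\kappa_J\le(d_*+1)^2(2K)^{b_*}\,\mathbb EI^2<\infty.\tag{5}
$$

### Step 2: Bounds for One Candidate

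Fix a value of the history $\Omega_m$, and write $\mathbb E_m$ for expectation given this history. For each core $\mathcal C_j$, fix a countable dense subclass $\mathcal C_j^0$ that does not change with $m$. These subclasses enter only bounds for a fixed history, so they need not be chosen measurably.

Let $j$ be available, and let $\hat R$ be the empirical risk on rounds $m+1,\dots,2m$. Apply Lemma 1 with
$$
\mathbf X=(X_{m+1},\dots,X_{2m}),\qquad\mathbf X'=(X_{2m+1},\dots,X_{3m-1},X),
$$
where $X\sim\mu$ is a fresh test point. Call the resulting variables $W_j,\Delta_j$. Let $g_j$ be the first member of $\mathcal C_j^0$ that differs from $z_j$ in at most $\Delta_j$ coordinates of $\mathbf X$. Then
$$
\hat R(g_j)\le\hat r_j+B\Delta_j/m\le\inf_{\mathcal C_j^0}\hat R+B\Delta_j/m.\tag{6}
$$

Consider the nonempty list of labelings of $\mathbf X'$ used for prediction. Let $\phi_i$ be the fraction that disagree with $g_j$ at coordinate $i$. Given $\Omega_{2m}$, the variables $\phi_1,\dots,\phi_m$ are exchangeable. Every labeling in the list comes from a member of $\mathcal C_j$ that agrees with $z_j$, so $\sum_i\phi_i\le2\Delta_j+W_j$. Moreover, $\hat f_j(X)\ne g_j(X)$ implies $\phi_m\ge1/2$. Thus
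$$
\rho_j:=\mathbb E\big[\mu(\hat f_j\ne g_j)\mid\Omega_{2m}\big]\le\frac2m\big(2\Delta_j+\mathbb E[W_j\mid\mathbf X]\big).\tag{7}
$$

Define
$$
e_j=\rho_j+R(g_j)-\theta_0,\qquad\xi_j=\sqrt m\Big(\sup_{\mathcal C_j^0}|\hat R-R|+\frac{B\Delta_j}m+\rho_j\Big).
$$
Theorem 2(c) gives $\mathbb E[D(\hat f_j)\mid\Omega_{2m}]\le e_j$. From (6),
$$
\theta_j-\theta_0\le e_j\le\hat r_j-\theta_0+\frac{\xi_j}{\sqrt m},\qquad\hat r_j\le\theta_j+\frac{\xi_j}{\sqrt m}.\tag{8}
$$
Proposition 1(a), Lemma 1, and (7) give
$$
\mathbb E_m\xi_j^2\le c(d_j+1)^2.\tag{9}
$$
For a fixed core with $\theta_j=\theta_0$, Proposition 1(b), together with (6), (7), and Lemma 1, gives
$$
\sqrt m\,\mathbb E_me_j\to0.\tag{10}
$$

### Step 3: An Integrable Bound after Selection

Suppose that $J$ is available. The selection rule and (8) imply
$$
\sqrt m\,e_{\hat\jmath}\le\xi_J+\kappa_J+\xi_{\hat\jmath}-\kappa_{\hat\jmath}.\tag{11}
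$$
For $j=(i,b,y)$, let $\lambda_j=i^{-2}(2K)^{-b}$. Then $\sum_j\lambda_j\le2$. The inequality $(x-u)_+\le x^2/(4u)$ and (9) yield
$$
\mathbb E_m(\xi_j-\kappa_j/2)_+\le c\lambda_j.\tag{12}
$$
Since $\hat\jmath$ is determined by $\Omega_{2m}$, it follows that
$$
\sqrt m\,\mathbb E_mD(\hat h_n)\le\sqrt m\,\mathbb E_me_{\hat\jmath}\le c\kappa_J.\tag{13}
$$
If $J$ is not available, then $m<Ib_*$, and $D\le1$ shows that the left side is at most $\sqrt{Ib_*}\le\kappa_J$. So $c\kappa_J$ bounds the left side for all $n$.

### Step 4: Passage to the Limit

Fix a realization of the whole process with $I<\infty$. This fixes every candidate, and $J$ is available for large $m$. Let $\Lambda>0$.

On $\{\kappa_{\hat\jmath}>\Lambda\}$, inequality (11) gives
$$
\sqrt m\,e_{\hat\jmath}\le(\xi_J+\kappa_J-\Lambda/2)_++\sum_{j\text{ available}:\ \kappa_j>\Lambda}(\xi_j-\kappa_j/2)_+.
$$
By (9) and (12), the $\mathbb E_m$-expectation of the right side is at most $c\kappa_J^2/\Lambda+c\sum_{j:\kappa_j>\Lambda}\lambda_j$. This bound does not depend on $m$, and it vanishes as $\Lambda\to\infty$.

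Only finitely many candidates have $\kappa_j\le\Lambda$. Those with $\theta_j=\theta_0$ contribute $o(1)$ by (10). For the others, (8) and (11) give
$$
\sqrt m\,\mathbb E_m\big[e_j\mathbb 1[\hat\jmath=j]\big]\le\frac{\mathbb E_m(\xi_J+\kappa_J+\xi_j)^2}{\sqrt m\,(\theta_j-\theta_0)}\to0.
$$
Letting $m\to\infty$ and then $\Lambda\to\infty$ shows that $\sqrt m\,\mathbb E_mD(\hat h_n)\to0$ almost surely. By (5) and Step 3, dominated convergence gives $\sqrt m\,\mathbb ED(\hat h_n)\to0$. ∎

## Appendix E: Proof of Theorem 4(b) and (c)

### Step 1: The Variances Stay Positive

By Theorem 3, $\sum_k\mathbb ED(\hat h_{2^k})<\infty$. Hence $\max_{t\in\mathcal I}D(h_t)\xrightarrow{\rm p}0$.

For measurable rules $f,h$, the variances of $L_t(f(X_t))$ and $L_t(h(X_t))$ differ by at most $3\mu(f\ne h)$. Also, $\pi_t\le1$ implies $\sigma_t^2\ge\operatorname{Var}(L_t(h_t(X_t))\mid\Omega_{t-1})$. Assumption 3 therefore gives $\min_{t\in\mathcal I}\sigma_t^2\ge v/2$ with probability tending to one.

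### Step 2: The Variance Estimates Are Consistent

Given all earlier variables and $(X_s,L_s,a_s)$, the indicator $Q_s$ has mean $1/B$. The tuples in $\mathcal E=(X_s,L_s,a_s,Q_s)_{s>T-N}$ are thus i.i.d. and independent of $\Omega_{T-N}$.

Given $\Omega_{T-N}$, each $M_{k,t}$ is an average of $N$ independent variables in $[0,KB^2]$ with mean $\mathbb E[Z_t^k\mid\Omega_{t-1}]$. Hoeffding's inequality and a union bound give $\max_{t\in\mathcal I}|\hat\sigma_t^2-\sigma_t^2|\xrightarrow{\rm p}0$.

### Step 3: The Normal Limit

Let $\bar w_t=\min\{w_t,2/\sqrt v\}$. With probability tending to one, $\bar w_t=w_t$ for all $t\in\mathcal I$. The variables
$$
\bar w_t\big(Z_t-R(h_t)\big)/\sqrt{T'}
$$
are martingale differences for the filtration $\sigma(\Omega_t,\mathcal E)$. They are bounded by $2B/\sqrt{vT'}$. By Steps 1 and 2, the sum of their conditional variances tends to one in probability. Fact 4 shows that their sum converges to $\mathcal N(0,1)$.

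By (3), the bias $\sum_{t\in\mathcal I}\bar w_t(R(h_t)-\theta_0)/\sqrt{T'}$ tends to zero in mean. This proves (b).

In classification, $\sigma_t^2=R(h_t)(1-R(h_t))$. By Step 1 and (1), this tends to $\theta_0(1-\theta_0)$ in probability, uniformly over $\mathcal I$. Part (c) follows from (b). ∎

## Appendix F: Proofs of Theorems 1 and 5

### Proof of Theorem 1(a)

Apply Lemma 1 to $\mathcal C=\mathcal H$ with $m=T$. Then $|\hat\theta^{\rm ERM}_T-\theta_0|\le\sup_{\mathcal C^0}|\hat R-R|+B\Delta/T$. Proposition 1(a) and Lemma 1 bound the second moment. ∎

### Proof of Theorem 5(a)

Let $X=x_0$ almost surely, and fix $h\in\mathcal H$. Let $Y=h(x_0)$ with probability $1-p$, and let $Y$ be another fixed label otherwise. For $p\in[1/4,1/2]$, we have $\theta_0=p$, and every $\operatorname{Bin}(T,p)$ point probability is at most $c/\sqrt T$. Summing over label sequences gives
$$
\int_{1/4}^{1/2}\mathbb P_p\big(|\bar\theta_T-p|\le\epsilon/\sqrt T\big)\,dp\le\frac{2\epsilon}{\sqrt T}\,(T+1)\,\frac c{\sqrt T}\le4c\epsilon.
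$$
If the error were $o_{\rm p}(T^{-1/2})$ for every $p$, the integral would tend to $1/4$. This is impossible for small $\epsilon$. ∎

### A Common Construction

Given a triple $(x,a^0,a^1)$, a bit $u$, and a strength $s\in[0,1]$, define a label distribution at $x$. It puts mass $(1+s)/K$ on $a^u$, mass $(1-s)/K$ on $a^{1-u}$, and mass $1/K$ on each other label. The smallest error at $x$ is $1-(1+s)/K$, attained by $a^u$. When $u$ is uniform, a single label is uniform on $\mathcal A$, whatever the value of $s$.

Set $p_2=1/4$. For $k\ge2$, recursively choose increasing integers $T_k$ and masses $p_{k+1}$ such that
$$
r_{T_k}\le2^{-k}p_k/K,\qquad p_{k+1}=\min\{p_k/2,\ 2^{-k-1}/T_k\}.
$$
Let $p_1=1-\sum_{k\ge2}p_k$. Choose increasing integers $m_k$ with $m_1=1$ and $T_k^2/m_k\le2^{-k}p_k$ for $k\ge2$.

The covariate distribution will spread mass $p_k$ uniformly over a *block* of $m_k$ points. Among $T_k$ observations, a point of block $k$ repeats with probability at most $2^{-k}p_k$. A later block appears with probability at most $2^{-k}$.

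### Proof of Theorem 1(b)

Take the blocks to be disjoint shattered lists. Let $P_0$ have strength zero everywhere, so that $\theta_0=1-1/K$. Let $P_{k,u}$ have strength one and bits $u$ on block $k$, and strength zero elsewhere. Its best-in-class risk is $1-1/K-p_k/K$.

When $u$ is uniform and no point of block $k$ repeats, the observations have the same conditional law as under $P_0$. The mixture of the laws $P_{k,u}^{T_k}$ is thus within $2^{-k}$ of $P_0^{T_k}$ in total variation. A valid interval contains both risks with $P_0$-probability at least $1-2\alpha-2^{-k}$. Its length is then at least $p_k/K\ge r_{T_k}$.

For the bias, condition on the covariates, and let $n_k$ be the number in block $k$. If none of these repeats, choose $h\in\mathcal H$ that matches each observed label in block $k$ whenever it belongs to the corresponding pair $\{a^0,a^1\}$. This choice ignores the other labels, so its expected empirical error is $\theta_0-n_k/(KT_k)$. If a point repeats, use any fixed rule, whose expected empirical error is $\theta_0$. Therefore
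$$
\theta_0-\mathbb E\hat\theta_{T_k}^{\rm ERM}\ge(p_k-2^{-k}p_k)/K\ge r_{T_k}.\qquad∎
$$

### Proof of Theorem 5(b)

Draw a branch $u$ of the tree with independent uniform bits. Independently, draw strengths $s_1,s_2,\dots$ i.i.d. uniform on $[0,1]$. Let block $k$ be the level-$m_k$ node of the branch, with bits $u_{m_k}$ and strength $s_k$.

The points on a branch are distinct, because a repeated point would receive conflicting labels on some branch. Members of $\mathcal H$ follow $u$ to any finite depth. Hence
$$
\theta_0=1-\frac1K-\frac1K\sum_kp_ks_k,
$$
which lies in $(0,1)$ almost surely.

Generate each covariate by drawing a block and a position within it, independently of $(u,s)$. Let $E_k$ be the event that the first $T_k$ draws include no later block and no repeated position in block $k$. Then $\mathbb P(E_k^c)\le2\cdot2^{-k}$.

Condition on draws satisfying $E_k$, on the bits at levels below $m_k$, and on all strengths. The observed covariates are then fixed. The bits $u_{m_k}$ remain uniform, so the labels in block $k$ are independent and uniform. The conditional law of the data therefore does not depend on $s_k$.

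It follows that, given $E_k$, the data, the estimator's randomness, and the other strengths, $\theta_0$ is uniform on an interval of length $p_k/K$. Averaging over $(u,s)$ gives
$$
\mathbb E_{u,s}\,\mathbb P_{u,s}\big(|\bar\theta_{T_k}-\theta_0|\le r_{T_k}\big)\le2\cdot2^{-k}+\frac{2Kr_{T_k}}{p_k}\le4\cdot2^{-k}.
$$
These bounds are summable. For almost every $(u,s)$, the inner probabilities are thus summable and tend to zero. Any such pair with $0<\theta_0<1$ gives the required distribution. ∎
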